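# A Short Proof of the Symmetry Theorem for Low-Rank Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

While the symmetries of a neural circuit act on the positions of its neurons, its collective activity is described by a few latent variables. Pezon, Schmutz and Gerstner related the two in field models with connectivity of rank $D$. Their theorem states that a symmetry which preserves the space of recurrent inputs induces an explicit linear symmetry of the $D$ latent variables. It also states that these hypotheses hold whenever the connectivity kernel and the distribution of neurons are invariant. We prove the full statement without auxiliary lemmas, projections or adjoints. The first part is a substitution. The second follows from a change of variable and from the fact that the outgoing connectivity profiles span the space of recurrent inputs. We then show that, for a non-constant transfer function, every symmetry preserves this space, so that one hypothesis of the theorem can be dropped.

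**Keywords:** neural field model, low-rank connectivity, symmetry, collective dynamics

## Introduction

The activity of a large recurrent network can be described at two levels. At the level of the circuit, each neuron has a position in a space of functional properties, and the potentials form a field over that space [1, 2]. Symmetry is a classical tool at this level, since an invariant connectivity yields an equivariant field equation [3]. At the level of the population, a connectivity of rank $D$ reduces the dynamics to $D$ latent variables [4, 5]. Equivariant networks have also been related to low-rank models through the group Fourier transform [6].

Pezon, Schmutz and Gerstner [7] showed how symmetries pass from the first level to the second (Theorem 1 in their Appendix C). Their theorem requires no group structure, and theirs is the only proof we know in this generality. It introduces a pair of maps between fields and latent variables, an orthogonal projection, the adjoint of a composition operator, and the Gram matrices of both factors of the connectivity. It takes three lemmas and eleven numbered displays, Eqs.(74)–(84) of [7].

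Here, we ask two questions. (i) Can the theorem be proved without this apparatus? (ii) Are both of its hypotheses needed?

We first describe the argument in words and illustrate it on the ring model. The setting is made precise in the Methods, and the complete proof is in Appendix A.1. The other mathematical result emphasised in [7] is the convergence of the spiking network to the collective dynamics. It is not needed for the theorem, but Appendix B proves it directly for bounded Lipschitz transfer functions.

## Results

### Symmetries reach the latent variables by substitution

Let $w(z,z')=\boldsymbol f(z)\cdot\boldsymbol g(z')$ be the weight from position $z'$ to position $z$. We assume that it has rank $D$, meaning that $\boldsymbol f$ and $\boldsymbol g$ each have $D$ linearly independent components. Every recurrent input lies in $\mathcal F=\operatorname{span}\{f_1,\dots,f_D\}$, and every field in $\mathcal F$ is $\boldsymbol f\cdot\boldsymbol\kappa$ for exactly one latent vector $\boldsymbol\kappa$.

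Suppose that a transformation $S$ of the positions preserves $\mathcal F$. Then composing $\boldsymbol f\cdot\boldsymbol\kappa$ with $S$ amounts to multiplying $\boldsymbol\kappa$ by a matrix $T$. We take this property as the definition of $T$. If $S$ is a symmetry, substituting $\boldsymbol f\cdot\boldsymbol\kappa$ into the definition of a symmetry shows that $T$ commutes with the collective dynamics. Fields outside $\mathcal F$ never occur, so nothing has to be projected.

### An invariant kernel permutes the outgoing profiles

Call $w(\cdot,z')$ the *outgoing profile* of the neuron at $z'$. These profiles span $\mathcal F$. If the kernel is invariant under $S$, composing a profile with $S$ gives the profile of another neuron. Hence $S$ preserves $\mathcal F$, and no integral is needed to see it. If the distribution of neurons is also invariant, one change of variable shows that $S$ is a symmetry.

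### Every symmetry of a nonlinear model preserves the recurrent subspace

A map that commutes with an operator sends the outputs of that operator to other outputs. For a rank-$D$ model with a non-constant transfer function, the outputs of the recurrent operator span $\mathcal F$. Thus every symmetry preserves $\mathcal F$, whether or not the kernel is invariant (Proposition 1).

### Example: the ring model

On the ring, take $\boldsymbol f(z)=(\cos z,\sin z)$, $w(z,z')=J\cos(z-z'-\delta)$ with $J>0$, and uniformly distributed neurons. The shift $Sz=z+\beta$ preserves the kernel and the distribution. Expanding $\kappa_1\cos(z+\beta)+\kappa_2\sin(z+\beta)$ gives

$$T=\begin{pmatrix}\cos\beta&\sin\beta\\-\sin\beta&\cos\beta\end{pmatrix}.$$

The collective dynamics therefore commute with all rotations. (Eq.(11) of [7] displays the transposed matrix, which belongs to the opposite shift.)

## Discussion

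The first question has a positive answer. We prove the theorem of [7] with the same hypotheses, the same conclusions and the same matrix. Defining that matrix by its action removes the projection and the first two lemmas of [7]. Substituting directly in the integral removes the adjoint and the third lemma. Using outgoing profiles replaces the computation that inverts the Gram matrix of $\boldsymbol g$. As for the second question, the invariance of $\mathcal F$ is automatic in a rank-$D$ model whose transfer function is not constant.

The ingredients are classical. The reduction of a finite-rank field to its coefficients is found in Veltz and Faugeras [5]. Restricting an equivariant map to an invariant subspace is a basic device of equivariant dynamics [8], and it also underlies the proof in [7]. The change of variable is the usual one for neural fields [3]. Working with the span of the sections of a kernel is borrowed from the theory of reproducing kernels [9], where invariant kernels are used to build group representations (see, e.g., [10]). Our contribution is to show that these observations suffice, together with Proposition 1.

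Two limitations remain. First, the theorem concerns exact symmetries of the field model, which a finite sample of neurons generally breaks. Second, our numbering and comparisons refer to the preprint [7]. The work has since appeared in *Neuron* (2026), and we have not seen that text.

## Methods

### Field model and collective dynamics

Let $\rho$ be a probability distribution on the space $\mathcal M$ of positions, and let $\mathcal H=L^2(\rho)$, with scalar product $\langle\cdot,\cdot\rangle_\rho$. The transfer function $\phi:\mathbb R\to\mathbb R$ is bounded and measurable, so step functions are allowed. The maps $\boldsymbol f,\boldsymbol g:\mathcal M\to\mathbb R^D$ have components in $\mathcal H$. We write $w(z,z')=\boldsymbol f(z)\cdot\boldsymbol g(z')$ and $\mathcal F=\operatorname{span}\{f_\mu\}$.

The connectivity has rank $D$: each of the families $\{f_\mu\}$ and $\{g_\mu\}$ is linearly independent in $\mathcal H$. This is also the convention of [7], stated there after Eq.(20) for $\boldsymbol f$ and before Eq.(84) for $\boldsymbol g$.

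With time constant $\tau>0$, the field and the latent variables obey

$$\partial_t v_t=-\frac{v_t}{\tau}+\mathcal D^{\mathcal H}v_t,\qquad (\mathcal D^{\mathcal H}v)(z):=\int_{\mathcal M}w(z,z')\,\phi(v(z'))\,\rho(\mathrm dz'),\tag{1}$$

$$\dot{\boldsymbol\kappa}=-\frac{\boldsymbol\kappa}{\tau}+\mathcal D^{D}\boldsymbol\kappa,\qquad \mathcal D^{D}\boldsymbol\kappa:=\langle\boldsymbol g,\phi\circ(\boldsymbol f\cdot\boldsymbol\kappa)\rangle_\rho.\tag{2}$$

Taking $\boldsymbol f(z)$ out of the integral in Eq.(1) gives

$$\mathcal D^{\mathcal H}(\boldsymbol f\cdot\boldsymbol\kappa)=\boldsymbol f\cdot\mathcal D^D\boldsymbol\kappa.\tag{3}$$

### Symmetries

As in [7], $S$ denotes a bijection of $\mathcal M$ for which $v\mapsto v\circ S$ is a well-defined linear operator on $\mathcal H$. We use the following terms.

- $S$ is a *symmetry of the field model* if $\mathcal D^{\mathcal H}(v\circ S)=(\mathcal D^{\mathcal H}v)\circ S$ for all $v\in\mathcal H$.
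- A map $T$ of $\mathbb R^D$ is a *symmetry of the collective dynamics* if $\mathcal D^DT=T\mathcal D^D$.
- The distribution is *invariant* if $\int\psi\circ S\,\mathrm d\rho=\int\psi\,\mathrm d\rho$ for all integrable $\psi$.
- The kernel is *invariant* if $w(Sz,Sz')=w(z,z')$ for all $z,z'$.

## Appendix

### A Transfer of symmetries

The assumptions of the Methods are in force throughout this section.

#### A.1 The theorem and its proof

**Theorem 1** (Pezon, Schmutz and Gerstner [7])**.**

1. *Suppose that (i) $S$ is a symmetry of the field model and (ii) $v\circ S\in\mathcal F$ for every $v\in\mathcal F$. Then the matrix*
$$T^{(S)}=C^{-1}B,\qquad C_{\mu\nu}=\langle f_\mu,f_\nu\rangle_\rho,\qquad B_{\mu\nu}=\langle f_\mu,f_\nu\circ S\rangle_\rho,$$
*is a symmetry of the collective dynamics.*
2. *Hypotheses (i) and (ii) hold whenever $\rho$ and $w$ are invariant under $S$.*

**Proof of Theorem 1.**

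*Point 1.* By (ii) and the independence of the $f_\mu$, there is a unique matrix $T$ such that

$$(\boldsymbol f\cdot\boldsymbol\kappa)\circ S=\boldsymbol f\cdot T\boldsymbol\kappa\qquad\text{for all }\boldsymbol\kappa\in\mathbb R^D.\tag{4}$$

Taking the scalar product with each $f_\mu$ gives $B=CT$, so $T=T^{(S)}$. Now apply (i) to $v=\boldsymbol f\cdot\boldsymbol\kappa$, and rewrite both sides using Eqs.(3) and (4):

$$\boldsymbol f\cdot\mathcal D^D(T\boldsymbol\kappa)=\mathcal D^{\mathcal H}(v\circ S)=(\mathcal D^{\mathcal H}v)\circ S=\boldsymbol f\cdot T\mathcal D^D\boldsymbol\kappa.$$

Comparing the coefficients of the $f_\mu$ gives $\mathcal D^DT=T\mathcal D^D$.

*Point 2.* The invariance of $w$, followed by that of $\rho$, gives (i):

$$\big(\mathcal D^{\mathcal H}(v\circ S)\big)(z)=\int_{\mathcal M} w(Sz,Sz')\,\phi(v(Sz'))\,\rho(\mathrm dz')=(\mathcal D^{\mathcal H}v)(Sz).$$

For (ii), the vectors $\boldsymbol g(z')$ span $\mathbb R^D$, since the $g_\mu$ are independent. Hence the profiles $w(\cdot,z')=\boldsymbol f\cdot\boldsymbol g(z')$ span $\mathcal F$. Each of them satisfies $w(\cdot,z')\circ S=w(\cdot,S^{-1}z')\in\mathcal F$. ∎

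#### A.2 Complements

The first statement below is Corollary 1 of [7]. The second removes hypothesis (ii).

**Corollary 1.** *Let a group act on $\mathcal M$ from the left, by maps satisfying (i) and (ii). Then the matrices $T^{(S)}$ define a right action of this group on $\mathbb R^D$, by symmetries of the collective dynamics.*

**Proposition 1.** *If the connectivity has rank $D$ and $\phi$ is not constant, then (i) implies (ii).*

**Proof of Corollary 1.** Applying Eq.(4) twice gives $(\boldsymbol f\cdot\boldsymbol\kappa)\circ S\circ S'=\boldsymbol f\cdot T^{(S')}T^{(S)}\boldsymbol\kappa$. By uniqueness in Eq.(4), $T^{(S\circ S')}=T^{(S')}T^{(S)}$, and $T^{(\mathrm{id})}$ is the identity. ∎

**Proof of Proposition 1.** By (i), $(\mathcal D^{\mathcal H}v)\circ S=\mathcal D^{\mathcal H}(v\circ S)\in\mathcal F$ for every $v$. It therefore suffices to show that the fields $\mathcal D^{\mathcal H}v=\boldsymbol f\cdot\langle\boldsymbol g,\phi\circ v\rangle_\rho$ span $\mathcal F$.

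Let $\boldsymbol c\in\mathbb R^D$ be orthogonal to all the vectors $\langle\boldsymbol g,\phi\circ v\rangle_\rho$, and put $u=\boldsymbol c\cdot\boldsymbol g$. Choose $a,b$ with $\phi(a)\ne\phi(b)$. Let $v_1$ equal $a$ on $\{u>0\}$ and $b$ elsewhere, and define $v_2$ with $a$ and $b$ exchanged. Both are bounded, hence in $\mathcal H$, and

$$0=\langle u,\phi\circ v_1-\phi\circ v_2\rangle_\rho=\big(\phi(a)-\phi(b)\big)\int_{\mathcal M}|u|\,\mathrm d\rho.$$

Thus $u=0$ in $\mathcal H$, and $\boldsymbol c=0$ by the independence of the $g_\mu$. ∎

**Symmetries as maps of solutions.** The Methods of [7] describe a symmetry as a map that sends solutions to solutions. Theorem 1 also holds under that reading. By Eq.(3), $\boldsymbol\kappa(t)$ solves Eq.(2) if and only if $\boldsymbol f\cdot\boldsymbol\kappa(t)$ solves Eq.(1), so point 1 is immediate from Eq.(4). In point 2, $v\mapsto v\circ S$ is a linear isometry. It therefore commutes with $\partial_t$ as well as with $\mathcal D^{\mathcal H}$.

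**Role of the rank.** Point 1 does not use the independence of the $g_\mu$, but point 2 is false without it. Take $\rho$ uniform on $[-1,1]$, $Sz=-z$, $\boldsymbol f=(1,e^z)$ and $\boldsymbol g=(1,0)$. Then $w=1$ is invariant, yet $e^{-z}\notin\mathcal F$.

### B The large-network limit

This section is independent of Theorem 1 and needs no linear independence. It proves Eqs.(6)–(7) of [7], for which that paper relies on earlier mean-field results. The method is the standard martingale and Grönwall estimate (compare [11]), applied in $\mathbb R^D$.

Draw the positions $z_1,z_2,\dots$ independently from $\rho$, and write $\boldsymbol f_i=\boldsymbol f(z_i)$ and $\boldsymbol g_i=\boldsymbol g(z_i)$. Given the positions, let $Z_j$ count the spikes of neuron $j$. It has intensity $\phi(h_j(t^-))$, and no two neurons spike simultaneously. With a continuous input $\boldsymbol I(t)\in\mathbb R^D$, the potentials obey

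$$\mathrm dh_i=\Big(-\frac{h_i}{\tau}+\boldsymbol f_i\cdot\boldsymbol I(t)\Big)\mathrm dt+\frac1N\sum_{j\ne i}\boldsymbol f_i\cdot\boldsymbol g_j\,\mathrm dZ_j,\qquad h_i(0)=\boldsymbol f_i\cdot\boldsymbol\kappa_0+r(z_i).\tag{5}$$

Here $\boldsymbol\kappa_0\in\mathbb R^D$ and $r\in\mathcal H$. The case $r=0$ gives Eqs.(6)–(7) of [7].

**Proposition 2.** *Suppose that $0\le\phi\le R$, that $\phi$ is $\ell$-Lipschitz, and that the components of $\boldsymbol f,\boldsymbol g$ lie in $\mathcal H$. Let $\boldsymbol\kappa$ be the solution of*

$$\dot{\boldsymbol\kappa}=-\frac{\boldsymbol\kappa}{\tau}+\langle\boldsymbol g,\phi\circ v_t\rangle_\rho+\boldsymbol I(t),\qquad v_t:=\boldsymbol f\cdot\boldsymbol\kappa(t)+e^{-t/\tau}r,\qquad\boldsymbol\kappa(0)=\boldsymbol\kappa_0.\tag{6}$$

*Then, for each fixed $i$ and $t_*\ge0$, the sequence $\sqrt N\,\big(h_i(t_*)-v_{t_*}(z_i)\big)$ is bounded in probability as $N\to\infty$.*

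**Proof of Proposition 2.** Since $\int|\boldsymbol f||\boldsymbol g|\,\mathrm d\rho<\infty$, Eq.(6) is globally Lipschitz in $\boldsymbol\kappa$ and has a unique solution. Integrating Eqs.(5) and (6) gives $h_i(t)-v_t(z_i)=\boldsymbol f_i\cdot\boldsymbol e_i(t)$, where

$$\boldsymbol e_i(t)=\int_0^te^{-(t-s)/\tau}\Big[\frac1N\sum_{j\ne i}\boldsymbol g_j\,\mathrm dZ_j(s)-\langle\boldsymbol g,\phi\circ v_s\rangle_\rho\,\mathrm ds\Big].$$

Let $\mathbb E_z$ denote expectation given the positions. Put $m(t)=\max_{i\le N}\mathbb E_z|\boldsymbol e_i(t)|$, which is bounded on $[0,t_*]$ because $\phi\le R$. Define

$$a_N=\frac1N\sum_j|\boldsymbol f_j||\boldsymbol g_j|,\qquad b_N^2=\frac1N\sum_j|\boldsymbol g_j|^2,\qquad\boldsymbol\Delta_s=\frac1N\sum_j\boldsymbol g_j\phi(v_s(z_j))-\langle\boldsymbol g,\phi\circ v_s\rangle_\rho.$$

For $t\le t_*$, split $\mathrm dZ_j$ into three parts and bound the contribution of each to $\mathbb E_z|\boldsymbol e_i(t)|$.

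1. The parts $\mathrm dZ_j-\phi(h_j)\,\mathrm ds$ are increments of orthogonal martingales. By the martingale isometry, they contribute at most $b_N\sqrt{Rt_*/N}$.
2. The parts $[\phi(h_j)-\phi(v_s(z_j))]\,\mathrm ds$ contribute at most $\ell a_N\int_0^tm(s)\,\mathrm ds$.
3. The parts $\phi(v_s(z_j))\,\mathrm ds$, together with the subtracted drift, contribute at most $\int_0^{t_*}|\boldsymbol\Delta_s|\,\mathrm ds+Rt_*b_N/\sqrt N$. The last term accounts for the missing index $j=i$, using $|\boldsymbol g_i|\le\sqrt N\,b_N$.

Grönwall's inequality then yields

$$m(t_*)\le\varepsilon_Ne^{\ell a_Nt_*},\qquad\varepsilon_N=\frac{b_N\big(\sqrt{Rt_*}+Rt_*\big)}{\sqrt N}+\int_0^{t_*}|\boldsymbol\Delta_s|\,\mathrm ds.$$

Let $\gamma^2=\int|\boldsymbol g|^2\,\mathrm d\rho$. Then $\mathbb E\,b_N\le\gamma$, and independence of the positions gives $\mathbb E|\boldsymbol\Delta_s|^2\le R^2\gamma^2/N$. So $\sqrt N\varepsilon_N$, $a_N$ and $|\boldsymbol f_i|$ all have expectations bounded in $N$. Consequently, $X_N=|\boldsymbol f_i|\sqrt N\,\varepsilon_Ne^{\ell a_Nt_*}$ is bounded in probability. By the conditional Markov inequality,

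$$\mathbb P\Big(\sqrt N\,|h_i(t_*)-v_{t_*}(z_i)|>A\Big)\le\mathbb E\min(1,X_N/A),$$

and the right-hand side tends to $0$ as $A\to\infty$, uniformly in $N$. ∎
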